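\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill$\Box$\end{trivlist}}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\begin{frontmatter}

\title{Tight worst-case bounds for absolute value and normal equations preconditioning of Hermitian eigenproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a Hermitian matrix $A$ and an interior shift $\sigma$, a positive definite preconditioner can imitate $|A-\sigma I|^{-1}$ or $(A-\sigma I)^{-2}$. For each choice we determine, up to absolute constants, the worst-case number of matrix--vector products needed to refine an isolated eigenvector, and the number of block products needed to apply the spectral projector at $\sigma$. We assume exact arithmetic, known spectral bounds and unrestricted dimension. The bounds match when the relevant condition numbers are large and the tolerance is small, and the lower bounds cover randomized algorithms. At equal preconditioner quality, the first choice never loses more than a constant factor, and it can be quadratically better than exact solves with $A-\sigma I$. At fixed quality and condition number $\kappa$, the projector costs order $\kappa^{1/4}$ block products per digit with the first choice and $\kappa^{1/2}$ with the second. If a preconditioner of the first kind commutes with $A$, the dependence on $\kappa$ disappears.
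\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Interior eigenpairs of a large Hermitian matrix $A$ are usually sought with the help of a real shift $\sigma$ that does not belong to the spectrum $\Lambda(A)$. When $S=A-\sigma I$ is too large to factor, an eigensolver has to rely on products with $S$ and with a preconditioner $T$, which we take to be Hermitian positive definite (HPD). One way to use $T$ is the $T$-harmonic Rayleigh--Ritz procedure of Vecharynski and Knyazev~\cite{PLHR}. It selects pairs $(\theta,v)$, with $v$ in a subspace $\mathcal K$, such that $Av-\theta v\perp TS\mathcal K$. Its accuracy is described by the following result.

\begin{theorem}[Vecharynski~\cite{V}]\label{thm:V}
Let $(\lambda,x)$ be an eigenpair of $A$ and $(\theta,v)$ a $T$-harmonic Ritz pair. If $TA=AT$, then
\[
\sin\angle(x,v)\le \cond(T^{1/2}S)\sqrt{1+\gamma_0^2/\delta_0^2}\;\sin\angle(x,\mathcal K).
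\]
Here $\gamma_0=\|PS^{-1}(I-P)\|$, $P$ projects orthogonally onto $T^{1/2}S\mathcal K$, and $\delta_0$ is the minimum of $|(\lambda-\sigma)^{-1}-(\theta_j-\sigma)^{-1}|$ over the other $T$-harmonic Ritz values $\theta_j$.
\end{theorem}

The theorem singles out two ideal preconditioners. The choice $T=|S|^{-1}$ replaces $\cond(S)$ by its square root, and $T=S^{-2}$ removes it. Two questions are left open in~\cite{V}. Which ideal should a practical preconditioner imitate? And how reliable a guide is the commuting case, given that practical preconditioners do not commute with $A$?

We answer these questions in the sense of worst-case cost, optimized over all algorithms. We call $T$ an \emph{absolute value} (AV) preconditioner~\cite{AV}, or a \emph{normal equations} (NE) preconditioner, of \emph{quality} $c\ge1$ if
\begin{equation}\label{eq:classes}
\text{(AV)}\quad |S|^{-1}\preceq T\preceq c\,|S|^{-1},\qquad
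\text{(NE)}\quad S^{-2}\preceq T\preceq c^2S^{-2}.
\end{equation}
This normalization puts the classes on an equal footing. In each, a Krylov method solves a linear system with $S$ in $O(c)$ iterations per digit. We assume known bounds $dI\preceq|S|\preceq DI$ with $d>0$, and put $\kappa=D/d$.

An \emph{algorithm} knows the parameters of the problem and accesses $S$ and $T$ only through products. It works in exact arithmetic, and may be adaptive and randomized. It must succeed with probability at least $2/3$ on every admissible input of every dimension. In one \emph{step} it multiplies a block of vectors by $S$ or by $T$. The block size may depend on the parameters, but not on the dimension. A lower bound on steps is therefore also a lower bound on single products.

The first problem is to refine an eigenvector.

\medskip\noindent{\bf Problem E.}
We are given a real $\tau$ with $d\le|\tau|\le D$, a relative gap $0<\rho\le1/2$, and a unit vector $b$. Counting multiplicity, $S$ has exactly one eigenvalue $\mu_*$ with $|\mu_*-\tau|<\rho|\tau|$. It satisfies $|\mu_*-\tau|\le\rho|\tau|/4$, and its eigenvector $x$ satisfies $\tan\angle(x,b)\le1/2$. Find $v\neq0$ with $\sin\angle(x,v)\le\varepsilon$.
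\medskip

The position of the eigenvalue splits the condition number into two factors:
\[
\kappa_-=|\tau|/d,\qquad \kappa_+=D/|\tau|,\qquad K=\min\{\kappa_-,\kappa_+\}.
\]
For $c>1$, large $\kappa_\pm$ and small $\varepsilon$, we prove that the optimal number of products is of order $\rho^{-1}\Phi\log(1/\varepsilon)$, where
\begin{equation}\label{eq:Phi}
\Phi=\begin{cases}
\min\{\kappa_+,\ c+\sqrt{cK}\}&\text{for AV},\\
\min\{\kappa_+,\ c\,\kappa_-\}&\text{for NE}.
\end{cases}
\end{equation}
The first quantity is at most twice the second, and for bounded $c$ it is of the order of the square root of the second. Thus the ranking is the reverse of the one suggested by the condition numbers in Theorem~\ref{thm:V}. For large $K$, an AV preconditioner of quality $2$ even outperforms an exact factorization of $S$.

The second problem is to apply $\sign(S)$, or equivalently the spectral projector $(I-\sign S)/2$, to a vector. For $2\le c\le\kappa$, large $\kappa$, and $\varepsilon$ small and at most $1/\log\kappa$, the optimal number of steps is of order $\Psi\log(1/\varepsilon)$, where
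\begin{equation}\label{eq:Psi}
\Psi=\begin{cases}
c&\text{for AV with }TA=AT,\\
c+\sqrt c\,\kappa^{1/4}&\text{for AV},\\
\sqrt{c\kappa}&\text{for NE, with or without }TA=AT.
\end{cases}
\end{equation}
Hence a noncommuting preconditioner does accelerate the sign function, but dropping commutativity can cost a factor of order $\kappa^{1/4}$.

Section~\ref{sec:upper} gives the algorithm for Problem~E, and Section~\ref{sec:lower} proves its optimality. Section~\ref{sec:related} compares the results with earlier work. Section~\ref{sec:sign} treats spectral projectors. Matrices are complex, $\|\cdot\|$ is the 2-norm, and $C$ denotes a sufficiently large absolute constant that may change between occurrences.

\section{An upper bound for interior eigenvectors}\label{sec:upper}

The algorithm depends on using a preconditioner built for $S$ to solve systems with $S-zI$. For the AV class, we embed $S-zI$ as a Schur complement in a system of twice the size. The shift then enters the norm of the preconditioned matrix through a square root, in a term that is added to $c$.

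\begin{lemma}\label{lem:shift}
Let $z\in\mathbb C$, $t=|z|>0$ and $0<\vartheta\le1$ satisfy $|\mu-z|\ge\vartheta(|\mu|+t)$ for all $\mu\in\Lambda(S)$. Put $F_z=z(zI-S)^{-1}$ and
\[
\varphi(t)=\begin{cases}
\min\{1+D/t,\ c+\sqrt{ct/d},\ c+\sqrt{cD/t}\}&\text{for AV},\\
\min\{1+D/t,\ c(1+t/d)\}&\text{for NE}.
\end{cases}
\]
For every $0<\xi\le1/2$ there is a deterministic procedure that receives vectors $v_1,v_2,\dots$ one at a time and returns vectors $\tilde v_k$ with
\begin{equation}\label{eq:track}
\|\tilde v_k-F_zv_k\|\le\frac2\vartheta\sum_{j=1}^k\xi^{k-j+1}\|v_j-v_{j-1}\|,\qquad v_0=0.
\end{equation}
It stores $C$ vectors and uses at most $C\vartheta^{-1}\varphi(t)\log(1/\xi)$ products per call.
\end{lemma}

\begin{proof}
We construct matrices $\mathcal G,\mathcal B,\mathcal E$ and a scalar $\alpha$ such that
\begin{equation}\label{eq:real}
F_z=\alpha I+\mathcal E\mathcal G^{-1}\mathcal B,\qquad
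\|\mathcal E\|\le1,\qquad \|\mathcal G^{-1}\mathcal B\|\le2/\vartheta,
\end{equation}
and the singular values of $\mathcal G$ lie between known bounds whose ratio is at most $2\varphi(t)/\vartheta$. At call $k$ we apply the Chebyshev iteration to $\mathcal G^*\mathcal Gu=\mathcal G^*\mathcal Bv_k$, starting from the previous result $u_{k-1}$, with $u_0=0$. The stated number of iterations reduces the error by the factor $\xi$. So $e_k=\|u_k-\mathcal G^{-1}\mathcal Bv_k\|$ satisfies
\[
e_k\le\xi\bigl(e_{k-1}+2\vartheta^{-1}\|v_k-v_{k-1}\|\bigr),
\]
and $\tilde v_k=\alpha v_k+\mathcal Eu_k$ satisfies~\eqref{eq:track}.

For the term $1+D/t$, take $\mathcal G=zI-S$ and $\mathcal B=zI$. The singular values of $\mathcal G$ lie in $[\vartheta t,D+t]$. For the second NE term, take $\mathcal G=T^{1/2}(zI-S)$ and $\mathcal B=zT^{1/2}$. By~\eqref{eq:classes}, the singular values lie in $[\vartheta,c(1+t/d)]$. In both cases $\alpha=0$ and $\mathcal E=I$, and the normal equations do not involve $T^{1/2}$.

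For the two remaining AV terms, put $\omega=z/t$ and
\[
\mathcal M_-=\begin{pmatrix}S&\sqrt t\,I\\ \sqrt t\,I&\bar\omega I\end{pmatrix},\qquad
\mathcal M_+=\begin{pmatrix}S&S/\sqrt t\\ S/\sqrt t&\omega I\end{pmatrix}.
\]
Let $\mathcal T=\diag(T,I)$, $\mathcal G_\pm=\mathcal T^{1/2}\mathcal M_\pm\mathcal T^{1/2}$ and $\mathcal Bv=(0,v)$. The inequality $T\preceq c|S|^{-1}$ gives $\|T^{1/2}ST^{1/2}\|\le c$, $\|T\|\le c/d$ and $\|STS\|\le cD$. Hence
\[
\|\mathcal G_-\|\le c+\sqrt{ct/d},\qquad \|\mathcal G_+\|\le c+\sqrt{cD/t}.
\]
In an eigenbasis of $S$, the inverses of $\mathcal M_-$ and $\mathcal M_+$ split into the blocks
\begin{equation}\label{eq:blocks}
\frac{\omega}{\mu-z}\begin{pmatrix}\bar\omega&-\sqrt t\\-\sqrt t&\mu\end{pmatrix}
\quad\text{and}\quad
\frac1{z-\mu}\begin{pmatrix}z/\mu&-\sqrt t\\-\sqrt t&t\end{pmatrix}.
\end{equation}
Let $\mathcal D=\diag(|S|^{1/2},I)$. Since $T^{-1}\preceq|S|$, we have $\|\mathcal T^{-1/2}\mathcal D^{-1}\|\le1$, and so $\|\mathcal G_\pm^{-1}\|\le\|\mathcal D\mathcal M_\pm^{-1}\mathcal D\|$. After this scaling, the blocks~\eqref{eq:blocks} have squared Frobenius norms
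\[
\frac{2|\mu|(|\mu|+t)}{|\mu-z|^2}\quad\text{and}\quad\frac{2t(|\mu|+t)}{|\mu-z|^2}.
\]
Thus $\|\mathcal G_\pm^{-1}\|\le\sqrt2/\vartheta$. The lower right blocks of $\mathcal G_-^{-1}$ and $\mathcal G_+^{-1}$ are $\omega(I-F_z)$ and $\bar\omega F_z$, which gives~\eqref{eq:real}.

To avoid $T^{1/2}$, we store $\hat u=\mathcal T^{1/2}u$. It has the same second block as $u$, and
\[
\mathcal T^{1/2}\mathcal G_\pm^*(\mathcal Bv-\mathcal G_\pm u)=\mathcal T\mathcal M_\pm^*\mathcal T(\mathcal Bv-\mathcal M_\pm\hat u).
\]
So each iteration takes a bounded number of products with $S$ and $T$.
\end{proof}

The error in~\eqref{eq:track} depends only on the changes in the input. This lets us run inverse iteration with a fixed amount of inner work.

\begin{theorem}\label{thm:upper}
Let $T$ be an AV or NE preconditioner of quality $c\ge1$, and let $0<\varepsilon\le1/2$. There is a deterministic algorithm that solves Problem~E with at most
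$C\rho^{-1}\Phi\log(1/\varepsilon)$ products and $C$ stored vectors.
\end{theorem}

\begin{proof}
Take $z=\tau(1+i\rho/4)$. Then $|\tau|\le t\le1.01|\tau|$, so $\varphi(t)\le3\Phi$. Every real $\mu$ satisfies $|\mu-z|\ge\rho|\tau|/4$ and $|\mu|+t\le|\mu-z|+2t$. Hence Lemma~\ref{lem:shift} applies with $\vartheta=\rho/9$. The matrix $F_z$ is normal, and $F_zx=\phi x$ with $|\phi|\ge2/\rho$. Its other eigenvalues have modulus at most $(\sqrt2/4)|\phi|<\frac38|\phi|$.

Choose $\xi=10^{-4}$, $v_1=b$ and $v_{k+1}=\tilde v_k/(b^*\tilde v_k)$. We prove by induction that $\tan\angle(x,v_k)\le2^{-k}$. This holds for $k=1$.

Let $\|x\|=1$. If $p\perp x$ and $\|p\|\le1/2$, then $\frac3{2\sqrt5}\le|b^*(x+p)|\le\frac{\sqrt5}2$. So $\beta=1/(b^*(x+p))$ satisfies $0.89\le|\beta|\le1.5$, and
\[
\Bigl\|\beta(x+p)-\frac{x}{b^*x}\Bigr\|=|\beta|\,\Bigl\|p-\frac{b^*p}{b^*x}\,x\Bigr\|\le3\|p\|.
\]
If the claim holds up to $k$, it follows that $\|v_j-v_{j-1}\|\le9\cdot2^{-j}$ for $1\le j\le k$. Since $2/\vartheta\le9|\phi|$, bound~\eqref{eq:track} gives
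\[
\|\tilde v_k-F_zv_k\|\le162\,\xi\,|\phi|\,2^{-k}\le0.02\cdot2^{-k}\,|\phi|\,|x^*v_k|.
\]
Therefore $\tan\angle(x,\tilde v_k)\le(\frac38+0.02)2^{-k}/0.99<2^{-k-1}$. In particular $b^*\tilde v_k\ne0$, and the induction is complete. We stop at $k=\lceil\log_2(1/\varepsilon)\rceil$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

We build hard instances in which the blocks of $S$ and $T$ are quadratic polynomials in one hidden Hermitian matrix $Y$. A product with $T$ then reveals no more than two steps with $Y$, while the eigenvector contains a sharply peaked function of $Y$.

For $0<\rho\le1/2$, we say that a real function $f$ has a \emph{peak of width} $\rho$ if $f$ or $-f$ can be written as
\begin{equation}\label{eq:peak}
\text{const}+\int_{(0,\infty)}\frac{d\nu(r)}{r+y^2},\qquad \nu\bigl((0,36\rho^2]\bigr)\ge\rho/5,
\end{equation}
where $\nu$ is a positive measure with $\int r^{-1}d\nu<\infty$.

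\begin{lemma}\label{lem:hidden}
Let $f$ have a peak of width $\rho$, let $a\ge1$, and let $N\ge0$ and $\ell\ge1$ be integers. There are a fixed unit vector $u$ and a random Hermitian matrix $Y$, $\|Y\|\le a$, with two properties. All realizations of $(Y,u)$ are unitarily equivalent. Any algorithm that makes $N$ steps with $Y$, of block size $\ell$, approximates $\rho f(Y)u$ to within $10^{-4}e^{-6N\rho/a}$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Let $E$ be the error of best uniform approximation of $f$ on $[-a,a]$ by polynomials of degree at most $N$. As $f$ is even, $E$ is also the error for degree $k=\lfloor N/2\rfloor$ in the variable $w=y^2\in[0,a^2]$. By the alternation theorem, this error is the maximum, over distinct nodes $w_0,\dots,w_{k+1}$, of the modulus of the divided difference divided by $\sum_i\prod_{j\ne i}|w_i-w_j|^{-1}$. The divided difference of $1/(r+w)$ is $(-1)^{k+1}\prod_i(r+w_i)^{-1}$, whose modulus decreases in $r$. Hence $E$ is at least $\rho/5$ times the error for $1/(r_0+w)$, where $r_0=36\rho^2$. Chebyshev's formula for the latter error~\cite{Mei} yields
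\begin{equation}\label{eq:E}
E\ge\frac\rho5\cdot\frac{e^{-2k\arsinh(\sqrt{r_0}/a)}}{2r_0(1+r_0/a^2)}\ge\frac{e^{-6N\rho/a}}{3600\rho}.
\end{equation}

Let $y_0<\dots<y_{N+1}$ be alternation points for $f$. Give $y_i$ a probability $\pi_i$ proportional to $\prod_{j\ne i}|y_i-y_j|^{-1}$. The sequence $(-1)^i$ is then orthogonal to all polynomials of degree at most $N$, so up to sign it is the orthonormal polynomial of degree $N+1$. The Jacobi matrix $J$ of this measure, indexed by $0,\dots,N+1$, has eigenvalues $y_i$, and
\[
|f(J)_{N+1,0}|=\Bigl|\sum_i(-1)^i\pi_if(y_i)\Bigr|=E.
\]

Let $W_0,\dots,W_N$ be independent Haar unitary matrices of a large order $n_0$. Let $Y$ be Hermitian and block tridiagonal, with $Y_{jj}=J_{jj}I$ and $Y_{j+1,j}=J_{j+1,j}W_j$. Take $u=(u_0,0,\dots,0)$ with a fixed unit vector $u_0$, and put $u_{j+1}=W_ju_j$. The unitary matrix $\diag(I,W_0,W_1W_0,\dots)$ fixes $u$ and transforms $J\otimes I$ into $Y$. This proves the first property, and shows that the last block of $f(Y)u$ is $\pm Eu_{N+1}$.

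Fix the random choices of the algorithm. We simulate a step by a forward round, in which each $W_j$ is applied to $\ell$ vectors, followed by a backward round, in which each $W_j^*$ is applied to $\ell$ vectors. At any stage, let $P_j$ project orthogonally onto the subspace on which $W_j$ has been revealed. Its rank is at most $2N\ell$. By unitary invariance and induction over the queries, the $W_j$ are independent given the history, and each restricts to a uniformly random isometry from $\ker P_j$ onto the orthogonal complement of the range of $W_jP_j$. In particular, $u_j$ and $W_j$ are conditionally independent. Put
\[
\alpha_j=\mathbb E\|P_ju_j\|^2,\qquad \chi=\frac{2N\ell+1}{n_0-2N\ell}.
\]
Given the history and $u_j$, the vector $W_j(I-P_j)u_j$ has mean zero and is isotropic in a space of dimension at least $n_0-2N\ell$. So every orthogonal projector $Q$ that is determined by the history and has rank at most $2N\ell+1$ satisfies
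\begin{equation}\label{eq:Q}
\mathbb E\|Qu_{j+1}\|^2\le\alpha_j+\chi.
\end{equation}

The value of $P_{j+1}$ after a forward round is determined by the history before it. By~\eqref{eq:Q}, the new $\alpha_{j+1}$ is at most the old $\alpha_j$ plus $\chi$. A backward round adds to the range of $P_j$ a uniformly random subspace of $\ker P_j$, of dimension at most $\ell$ and conditionally independent of $u_j$. It therefore increases $\alpha_j$ by at most $\chi$. Initially all $\alpha_j$ vanish, so after $s$ steps we have $\alpha_j\le2s\chi$ for $j\ge s$.

Finally, let $Q$ project onto the span of the last block of the output. Then $\mathbb E\|Qu_{N+1}\|^2\le(2N+1)\chi$. An error of at most $\rho E/2$ requires $\|Qu_{N+1}\|^2\ge3/4$. For large $n_0$, Markov's inequality bounds the probability of this event by $1/2$. Together with~\eqref{eq:E}, this proves the second property.
\end{proof}

We will create the wanted eigenvector by adding a row and a column to a matrix. The next lemma shows that the preconditioner survives this operation.

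\begin{lemma}\label{lem:border}
Let $H$ be Hermitian and nonsingular, $\alpha$ real and $0<\delta\le1/12$. Put
\[
S=\begin{pmatrix}H&g\\g^*&\alpha\end{pmatrix},\qquad S_0=\begin{pmatrix}H&0\\0&1\end{pmatrix},
\]
and suppose that $\|g\|\le\delta$ and $|\alpha-1|\le\delta$. Let $k\in\{1,2\}$. If $g^*|H|^{-k}g\le\delta^2$, then $S$ is nonsingular and
\[
(1-4\delta)^2|S_0|^{-k}\preceq|S|^{-k}\preceq(1+4\delta)^2|S_0|^{-k}.
\]
\end{lemma}

\begin{proof}
Let $V=S-S_0$. For $k=2$ we have $\|S_0^{-1}V\|\le2\delta$, and the claim follows from $S^{-1}v=(I+S_0^{-1}V)^{-1}S_0^{-1}v$.

For $k=1$, put $\|v\|_0^2=v^*|S_0|^{-1}v$. The three nonzero blocks of $V$ give a decomposition $V=\sum_{j=1}^3p_jq_j^*$ with $\sum_j\|p_j\|_0\|q_j\|_0\le3\delta$. For real $t$, let $R_0=(S_0+itI)^{-1}$. Since $\||S_0|^{1/2}R_0|S_0|^{1/2}\|\le1$, a Neumann series shows that $R=(S+itI)^{-1}$ exists and that $|q^*Rv|\le\|q\|_0\|v\|_0/(1-3\delta)$ for all $q,v$. Moreover,
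\[
\int_{\mathbb R}\|R_0v\|^2dt=\pi\|v\|_0^2,\qquad \int_{\mathbb R}\|Rv\|^2dt=\pi\,v^*|S|^{-1}v.
\]
Taking $L^2(dt)$ norms in $Rv-R_0v=-\sum_j(q_j^*Rv)R_0p_j$, we obtain
\[
\bigl|(v^*|S|^{-1}v)^{1/2}-\|v\|_0\bigr|\le\frac{3\delta}{1-3\delta}\|v\|_0\le4\delta\|v\|_0,
\]
as required.
\end{proof}

To leave room for this perturbation, we write
\begin{equation}\label{eq:eta}
c=c_0(1+\eta),\qquad c_0=\frac{c+1}2,\qquad \eta=\frac{c-1}{c+1}.
\end{equation}
A \emph{test family of length} $a\ge1$ consists of Hermitian matrices $H(y)$ and $T_H(y)$ of order at most $4$, whose entries are polynomials of degree at most $2$ in the real variable $y$, and a coordinate vector $e$. For $|y|\le a$ we require:
\begin{enumerate}
\item[(i)] $(2/\kappa_-)I\preceq|H|\preceq(\kappa_+/2)I$, and $T_H$ is a preconditioner of quality $c_0$ for $H$ in the class considered;
\item[(ii)] $H$ has no eigenvalue in $(1-\rho,1+\rho)$, and $f(y)=e^*(H-I)^{-1}e$ has a peak of width $\rho$;
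\item[(iii)] $e^*|H|^{-k}e\le4$, where $k=1$ for AV and $k=2$ for NE.
\end{enumerate}

\begin{lemma}\label{lem:families}
Let $\kappa_\pm\ge100$, $c\ge1$ and $0<\rho\le1/2$. There are test families of the following lengths:
\begin{enumerate}
\item[(a)] $a=\min\{\kappa_+,c\kappa_-\}/100$, for NE;
\item[(b)] $a=\sqrt K/10$, for AV;
\item[(c)] $a=\min\{\kappa_+,c\}/100$, for AV with $c\ge324$;
\item[(d)] $a=\min\{K,\sqrt{cK}\}/100$, for AV with $c\ge324$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=y^2$, $m=1/(1-\rho)\le2$ and $m_\pm=m\pm1/m$. Then $2\rho\le m_-\le3\rho$ and $2\le m_+\le5/2$. Each family is built from a $2$-by-$2$ matrix $B(y)$ with singular values $s_1\ge m$ and $s_2\le1/m$. We take $H=BB^*$ in case (b), and
\begin{equation}\label{eq:chiral}
H=\begin{pmatrix}0&B\\B^*&0\end{pmatrix}
\end{equation}
otherwise. In both forms $H$ has the gap required in (ii), and the leading $2$-by-$2$ block of $(H-I)^{-1}$ is $(BB^*-I)^{-1}$.

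\emph{Cases (a)--(c).} Let $e=e_1$ and
\[
B=\begin{pmatrix}m&y\\0&1/m+i\beta y\end{pmatrix},\qquad 0\le\beta\le1/4.
\]
Since $\|B^{-1}e_1\|=1/m$, condition (iii) holds. We have
\[
s_1^2s_2^2=1+m^2\beta^2w,\qquad m^2+w\le s_1^2\le\tfrac{17}{16}(4+w).
\]
It follows that $s_1\ge m$ and $s_2\le1/m$. The ratio $(1+m^2\beta^2w)/(4+w)$ is nonincreasing, so
\begin{equation}\label{eq:sv}
\frac{\Delta}{6a^2}\le s_2^2\le s_1^2\le6a^2,\qquad \Delta=1+m^2\beta^2a^2.
\end{equation}
By the choice of $\beta$, we can give $\Delta$ any value in $[1,1+a^2/16]$.

For real $\zeta$, put $P=m^{-2}+\zeta$, $Q=m^2+\zeta$ and $Z=\zeta+\beta^2Q$. For $\zeta=-1$ and for $\zeta>0$, Cramer's rule gives
\begin{equation}\label{eq:res}
\bigl((BB^*+\zeta I)^{-1}\bigr)_{11}=\frac{P+\beta^2w}{PQ+Zw}=\frac{\beta^2}Z+\frac{\zeta P/Z^2}{w+PQ/Z}.
\end{equation}
At $\zeta=-1$ we have $-1\le Z\le-13/16$. Thus $\zeta P/Z^2\ge1-m^{-2}\ge\rho$ and $0<PQ/Z=m_-^2/|Z|\le12\rho^2$. This proves (ii). Condition (i) follows from~\eqref{eq:sv} with these choices.

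In (a), take $\Delta=\min\{c_0^2,1+a^2/16\}$ and
\[
T_H=\diag\bigl(\adj(BB^*),\adj(B^*B)\bigr)=(1+m^2\beta^2w)H^{-2},
\]
where $\adj$ is the adjugate. The quality is $\sqrt\Delta\le c_0$, and the eigenvalues of $|H|$ lie between $\min\{c_0/(3a),1/12\}$ and $3a$.

In (b), take $\beta=0$ and $T_H=\adj H=H^{-1}$. The quality is $1$, and the eigenvalues of $H$ lie in $[1/(6a^2),6a^2]$.

In (c), take $\Delta=1+a^2/16$ and $T_H=12I$. The eigenvalues of $|H|$ lie in $[1/12,3a]$, so the quality is $36a\le c_0$.

\emph{Case (d).} Let $\gamma=81/c_0\le1/2$. Define $p>q>0$ by $p-q=m_-$ and $pq=1-\gamma^2$. Then $\sqrt3/2\le p\le m$. Put $e=e_2$ and
\[
L=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad
B=L^*\begin{pmatrix}i\gamma&p\\q&i\gamma\end{pmatrix}L,\qquad
M=L^*\begin{pmatrix}\gamma&0\\0&1\end{pmatrix}L.
\]
We take $T_H=9\diag(M^{-1},M^{-1})$, which is a quadratic polynomial in $y$. Explicitly,
\begin{equation}\label{eq:B}
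B=\begin{pmatrix}i\gamma&p+i\gamma y\\q+i\gamma y&(p+q)y+i\gamma(1+w)\end{pmatrix},\qquad\det B=-1.
\end{equation}
Hence $s_1s_2=1$, and
\begin{equation}\label{eq:spm}
(s_1\pm s_2)^2=\|B\|_F^2\pm2=m_\pm^2+m_+^2w+\gamma^2w^2.
\end{equation}
So $s_1\ge m$ and $s_2\le1/m$. The sum $\Sigma=s_1+s_2$ satisfies
\begin{equation}\label{eq:Sigma}
\max\{2,\gamma(1+w)\}\le\Sigma\le4a+\gamma a^2\le K/2,
\end{equation}
which gives the spectral bounds in (i).

To check the quality, let $X=(B^*B)^{1/2}$. The Cayley--Hamilton theorem gives $X=(B^*B+I)/\Sigma$. Therefore
\begin{align*}
\Sigma\,\tr(M^{-1}X)&=\tr(BM^{-1}B^*)+\tr M^{-1}\\
&=(1+\gamma+p^2)(1+w)+\gamma^2+\frac{1+q^2}\gamma\le6(1+w)+\frac5\gamma,
\end{align*}
where we used only $p,q\le2$ and $\gamma\le1/2$. By~\eqref{eq:Sigma}, $\tr(M^{-1}X)\le9/\gamma$. Since $\det(M^{-1}X)=1/\gamma$, both eigenvalues of $M^{-1}X$ lie in $[1/9,9/\gamma]$. This means that $X^{-1}\preceq9M^{-1}\preceq c_0X^{-1}$. The same computation, with $p$ and $q$ exchanged, applies to $X'=(BB^*)^{1/2}$. As $|H|=\diag(X',X)$, condition (i) holds.

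Since $\det X'=1$, condition (iii) follows from
\[
e^*|H|^{-1}e=X'_{11}=\frac{\gamma^2(1+w)+p^2+1}{\Sigma}\le3.
\]
For (ii), Cramer's rule and~\eqref{eq:spm} give
\[
-f=\frac{pm_-+\gamma^2w}{m_-^2+m_+^2w+\gamma^2w^2}.
\]
The denominator equals $\gamma^2(w+r_1)(w+r_2)$ with $0<r_1<r_2$. From the sum and product of the roots, $m_+^2/2\le\gamma^2r_2\le m_+^2$ and $r_1\le m_-^2/2\le5\rho^2$. The residue at $-r_2$ is nonnegative, because $pm_-\le m^2-1\le m_+^2/2$. The residue at $-r_1$ is
\[
\frac{pm_--\gamma^2r_1}{\gamma^2(r_2-r_1)}\ge\frac{m_-(\sqrt3/2-3/16)}{25/4}\ge\frac{m_-}{10}\ge\frac\rho5.
\]
Thus $f$ has a peak of width $\rho$.
\end{proof}

These three lemmas show that Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $c>1$, $\kappa_\pm\ge100$ and $0<\varepsilon\le\eta^2/C$, with $\eta$ as in~\eqref{eq:eta}. Every algorithm that solves Problem~E for all AV preconditioners of quality $c$, or for all NE preconditioners of quality $c$, needs at least
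$C^{-1}\rho^{-1}\Phi\log(1/\varepsilon)$ steps in the worst case.
\end{theorem}

\begin{proof}
After scaling, we may assume that $\tau=1$, $d=1/\kappa_-$ and $D=\kappa_+$. Suppose that the algorithm makes $N$ steps of block size $\ell$. Take a test family of length $a$. Let $(Y,u)$ be given by Lemma~\ref{lem:hidden} for its function $f$, with $2N$ steps and block size $4\ell$.

Substituting $Y$ for $y$ produces block matrices $H(Y)$ and $T_H(Y)$. One unitary similarity turns them into direct sums of the matrices $H(y)$ and $T_H(y)$ over $y\in\Lambda(Y)$. Hence the inequalities and the gap in (i)--(iii) carry over. Put
\[
\delta=\eta/40,\qquad g=\delta\rho\,e\otimes u,\qquad \alpha=1+g^*(H(Y)-I)^{-1}g,
\]
and define
\begin{equation}\label{eq:instance}
S=\begin{pmatrix}H(Y)&g\\g^*&\alpha\end{pmatrix},\quad
T=(1+4\delta)^2\begin{pmatrix}T_H(Y)&0\\0&1\end{pmatrix},\quad
b=\begin{pmatrix}0\\1\end{pmatrix}.
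\end{equation}

We check that this input is admissible. By (ii), $\|(H(Y)-I)^{-1}\|\le1/\rho$, so $|\alpha-1|\le\delta$. By (iii), Lemma~\ref{lem:border} applies. Since $((1+4\delta)/(1-4\delta))^2\le1+\eta$, the lemma and (i) show that $T$ has quality $c$ and that $dI\preceq|S|\preceq DI$. The vector
\[
x=\begin{pmatrix}-(H(Y)-I)^{-1}g\\1\end{pmatrix}
\]
satisfies $Sx=x$ and $\tan\angle(x,b)\le\delta$. By interlacing, $S$ has only one eigenvalue in $(1-\rho,1+\rho)$.

The number $\alpha=1+\delta^2\rho^2u^*f(Y)u$ is the same for all realizations of $Y$. So a step with $S$ or $T$ can be simulated by two steps with $Y$. A successful output, scaled to have last entry one, lies within $C\varepsilon$ of $x$. One block of $x$ equals $-\delta\rho f(Y)u$. Lemma~\ref{lem:hidden} therefore forces
\[
C\varepsilon/\delta>10^{-4}e^{-12N\rho/a}.
\]
Under our assumption on $\varepsilon$, this implies $\sqrt\varepsilon\ge e^{-12N\rho/a}$, that is,
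\begin{equation}\label{eq:N}
N\ge\frac a{24\rho}\log\frac1\varepsilon.
\end{equation}

It remains to find a family with $a\ge\Phi/C$ in Lemma~\ref{lem:families}. For NE, use (a). For AV with $c<324$, we have $\Phi\le C\sqrt K$ and use (b). For $324\le c\le K$, we have $\Phi\le2\sqrt{cK}\le2K$ and use (d). In the remaining case, $\Phi\le2\min\{\kappa_+,c\}$ and we use (c).
\end{proof}

The same instances are hard for methods that have a factorization of $S$.

\begin{corollary}\label{cor:exact}
Let $\kappa_\pm\ge100$ and $0<\varepsilon\le1/C$. An algorithm that solves Problem~E using products with $S$ and with the exact inverse $S^{-1}$ needs at least $C^{-1}\rho^{-1}K\log(1/\varepsilon)$ steps in the worst case.
\end{corollary}

\begin{proof}
Use family (a) with $c=1$, so that $\beta=0$ and $a=K/100$, and take $\delta=1/40$ in~\eqref{eq:instance}. Since $\det B=1$, the matrix $H(y)^{-1}$ is a linear polynomial. Also, $H(y)^{-1}e$ is constant, so $H(Y)^{-1}g$ is known. Block elimination then applies $S^{-1}$ with one step with $Y$, and~\eqref{eq:N} follows as before.
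\end{proof}

By Theorem~\ref{thm:upper}, an AV preconditioner of quality $2$ replaces $K$ in this bound by $\sqrt K$. The advantage concerns eigenvalues that are far from $\sigma$ compared with $d$, as happens when one preconditioner serves a whole spectral window. For bounded $\kappa_-$, the two expressions in~\eqref{eq:Phi} have the same order. We make no optimality claim for $\kappa_-$ close to one. The comparison is at equal $c$, and does not include the work of constructing $T$ or of a single product with it.

\section{Related work}\label{sec:related}

AV preconditioners were introduced in~\cite{AV} and applied to interior eigenproblems in~\cite{PLHR}. Later results on extraction, such as those of Wu~\cite{Wu} and Shao~\cite{Shao}, bound the error of a vector chosen from a given subspace. Theorem~\ref{thm:lower} also accounts for the cost of generating the subspace, and holds for any extraction rule.

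Some of the exponents have classical precedents. For real $z\ge d$ and AV preconditioning, the spectrum of $T(S-zI)$ lies in $[-2cz/d,-\vartheta]\cup[\vartheta,c]$. Two-interval estimates for MINRES, as in~\cite{WFS}, lead to order $c\sqrt{z/d}/\vartheta$ iterations per digit. Lemma~\ref{lem:shift} saves up to a factor $\sqrt c$, covers complex $z$, and supplies the bound with $D/t$ in place of $t/d$. Extended Krylov subspaces~\cite{DK} give a fourth root of the condition number for functions such as the square root of an HPD matrix whose exact inverse is available. Applied to $S^2$, this gives the rate $\sqrt\kappa$ in~\eqref{eq:Psi} at $c=1$. Scaled augmented systems go back to least squares computations~\cite{Bj}, and warm starts in inexact inverse iteration appear in~\cite{GY}.

For functions such as the inverse square root and the sign, Frommer et al.~\cite{FRST} use polynomial, hence commuting, preconditioners. The method of Pleiss et al.~\cite{Pl} admits a general preconditioner, but returns the desired vector only up to a rotation. The framework of~\cite{RH} imposes a shift-invariance condition. Vecharynski and Yang~\cite{VY} use a general HPD preconditioner to count eigenvalues, which is possible because $T^{1/2}ST^{1/2}$ has the inertia of $S$. Its spectral projector, however, generally differs from that of $S$.

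Without preconditioning, lower bounds for randomized algorithms have been derived from polynomial approximation by Chewi et al.~\cite{Ch} and by Derezi\'nski, Epperly and Meyer~\cite{DEM}. Lemma~\ref{lem:hidden} is a version of their principle for arbitrary block size. The passage from best approximation to a corner entry of a function of a tridiagonal matrix is found in Montanaro and Shao~\cite{MS}, and conditioning a Haar matrix on the queries is used in~\cite{DEM}. The new ingredients here are the two AV systems of Lemma~\ref{lem:shift} and the families of Lemma~\ref{lem:families}. We know of no earlier tight bounds for these problems over the classes~\eqref{eq:classes}.

\section{Extension to spectral projectors}\label{sec:sign}

We now pass from one eigenvector to the invariant subspace of all eigenvalues on one side of $\sigma$. If $T$ commutes with $A$, then $\sign(S)=\sign(TS)$, and preconditioning works as it does for linear systems. The last theorem measures what is lost without this identity.

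\begin{theorem}\label{thm:sign}
Let $1<c\le\kappa$, fix one of the classes in~\eqref{eq:Psi}, and consider the problem of finding $v$ with $\|v-\sign(S)b\|\le\varepsilon$ for a given unit vector $b$.
\begin{enumerate}
\item If $0<\varepsilon\le1/2$ and $\varepsilon\log\kappa\le1$, a deterministic algorithm solves it in at most $C\Psi\log(1/\varepsilon)$ steps, of block size at most $C\log(\kappa/\varepsilon)\log(1/\varepsilon)$.
\item Let $\kappa\ge C$ and $0<\varepsilon\le\eta^2/C$. For the commuting AV class, assume also that $c\ge2$. Then every algorithm needs at least $C^{-1}\Psi\log(1/\varepsilon)$ steps in the worst case.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We use the standard trapezoidal approximation of the sign function. Let $h=1/\log(1/\varepsilon)$ and $t_j=e^{jh}$. For real $\mu\ne0$,
\[
\frac{2h}\pi\sum_{j\in\mathbb Z}\frac{t_j\mu}{t_j^2+\mu^2}=\sign(\mu)\,\frac h\pi\sum_{j\in\mathbb Z}\sech(jh-\log|\mu|).
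\]
By Poisson summation, this differs from $\sign\mu$ by at most $2\sum_{k\ge1}\sech(\pi^2k/h)\le\varepsilon/4$. For $d\le|\mu|\le D$, the terms with $t_j\notin[\varepsilon d/20,20D/\varepsilon]$ are bounded by two geometric series with total at most $\varepsilon/4$. Summing over the remaining indices, we get
\[
\Bigl\|\sign S-\frac h{i\pi}\sum_j(F_{-it_j}-F_{it_j})\Bigr\|\le\frac\varepsilon2.
\]
There are at most $C\log(\kappa/\varepsilon)\log(1/\varepsilon)$ terms. The moduli of their coefficients sum to at most $C\log(\kappa/\varepsilon)\le C/\varepsilon$.

Apply Lemma~\ref{lem:shift} to all terms in parallel, with $v_1=b$, $\vartheta=1/\sqrt2$ and $\xi=\varepsilon^2/C$. It suffices to show that $\varphi(t)\le2\Psi$ for all $t>0$. For AV, this follows from $\min\{t/d,D/t\}\le\sqrt\kappa$. For NE and $d\le t\le D$, we have $\varphi(t)\le\min\{2D/t,2ct/d\}\le2\sqrt{c\kappa}$. For NE and other $t$, we have $\varphi(t)\le2c\le2\sqrt{c\kappa}$.

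For commuting AV, the matrix $TS$ is Hermitian, has the same sign as $S$, and satisfies $I\preceq|TS|\preceq cI$. The identity is an AV preconditioner of quality $c$ for it. The AV algorithm applied to $TS$ takes $C(c+c^{3/4})\log(1/\varepsilon)$ steps.

\emph{Lower bounds.} Put $\rho=1/2$, so that $m=2$. Suppose that $H(y)$ and $T_H(y)$ are polynomials of degree at most $2$ that form an admissible pair for $|y|\le a$, where $a\ge1$. Suppose also that some entry $(\sign H(y))_{ij}$ has a peak of width $1/2$. Take $S=H(Y)$, $T=T_H(Y)$ and $b=e_j\otimes u$. The $i$th block of $\sign(S)b$ is that entry, evaluated at $Y$ and applied to $u$. By Lemma~\ref{lem:hidden}, at least $C^{-1}a\log(1/\varepsilon)$ steps are needed. Since the sign is invariant under positive scaling, we are free to take $d=1/\kappa_-$ and $D=\kappa_+$ for any factorization $\kappa=\kappa_-\kappa_+$.

For commuting AV, take $d=1$, $T_H=I$, $a=\sqrt{c^2-1}$ and $H=\left(\begin{smallmatrix}1&y\\y&-1\end{smallmatrix}\right)$. Then
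\[
(\sign H)_{11}=\frac1{\sqrt{1+w}}=\frac1\pi\int_1^\infty\frac{dr}{(r+w)\sqrt{r-1}}
\]
has a peak of width $1/2$, and $a\ge c/2$.

For $H$ of the form~\eqref{eq:chiral}, the upper right block of $\sign H$ is the polar factor
\[
U=(BB^*)^{-1/2}B=\frac2\pi\int_0^\infty(BB^*+t^2I)^{-1}B\,dt.
\]

For NE, use family (a) with $\kappa_-=100\sqrt{\kappa/c}$ and $\kappa_+=\sqrt{c\kappa}/100$. Its length is $10^{-4}\sqrt{c\kappa}$, and $T_H$ commutes with $H$. Since $Be_1=2e_1$, the entry $U_{11}$ is $4/\pi$ times the integral of~\eqref{eq:res} over $t>0$, with $\zeta=t^2$. All terms are nonnegative. For $1\le t\le2$ we have $\zeta\le Z\le21\zeta/16$, so $\zeta P/Z^2\ge1/2$ and $PQ/Z\le9$. Hence $U_{11}$ has a peak of width $1/2$.

For general AV, take $\kappa_\pm=\sqrt\kappa$. If $c\ge\sqrt\kappa$, then $\Psi\le2c$ and the commuting example suffices.

If $324\le c<\sqrt\kappa$, use family (d), whose length is $\sqrt c\,\kappa^{1/4}/100\ge\Psi/200$. Since $s_1s_2=1$, we have $U=(B+(B^*)^{-1})/\Sigma$, and~\eqref{eq:B} gives $U_{12}=(p+q)/\Sigma$. By~\eqref{eq:spm}, $\Sigma^2=\gamma^2(w+r_1)(w+r_2)$, where now $1\le r_1\le2$ and $8\le r_2\le m_+^2/\gamma^2$. Therefore
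\[
U_{12}=\frac{p+q}{\pi\gamma}\int_{r_1}^{r_2}\frac{dr}{(r+w)\sqrt{(r-r_1)(r_2-r)}}.
\]
The interval $[r_1,r_1+1]$ carries mass at least $2(p+q)/(\pi m_+)>1/10$. So $U_{12}$ has a peak of width $1/2$.

Finally, let $c<324$, so that $\Psi\le C\kappa^{1/4}$. Replace $H$ by $-H$ in family (b). By~\eqref{eq:res} with $\zeta=1$, the new function is $f=-\frac54/(w+\frac{25}4)$. We thus still have a test family, of length $\kappa^{1/4}/10$, and now $H$ is negative definite. By interlacing, $1$ is the only positive eigenvalue of the matrix $S$ in~\eqref{eq:instance}. Consequently
\[
\tfrac12(I+\sign S)\,b=x/\|x\|^2.
\]
An $\varepsilon$-approximation of $\sign(S)b$ thus determines $x$ to within an angle $C\varepsilon$. The argument leading to~\eqref{eq:N} gives $N\ge C^{-1}\kappa^{1/4}\log(1/\varepsilon)$.
\end{proof}

The theorem places a threshold at $c=\sqrt\kappa$. Above it, commutativity changes the number of steps by at most a constant factor. Below it, a commuting AV preconditioner of quality $c\ge2$ is better by a factor of order $\kappa^{1/4}/\sqrt c$. The noncommuting lower bound holds for every $c>1$. However accurately $T$ approximates $|A-\sigma I|^{-1}$, a tolerance below $\eta^2/C$ requires order $\kappa^{1/4}$ steps per digit in the worst case.

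For the total number of single products, the two parts of Theorem~\ref{thm:sign} agree up to the polylogarithmic block size. We do not know whether this factor can be removed, as it was for eigenvectors in Theorem~\ref{thm:upper}.

\end{document}
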